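# Spectral gaps and condensation in replica Gibbs sampling of predictively oriented posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle approximations to the predictively oriented posterior can be sampled by repeatedly sharing replicas of the data among the particles. However, no general result describes how this sampler mixes as particles are added. For bounded likelihoods and at every learning rate, we prove that its spectral gap converges to that of an explicit one-particle chain, and we identify a second limit for summaries that ignore particle labels. Conversely, the gap vanishes whenever the predictively oriented posterior does not exist. For the conjugate Gaussian model with unknown covariance, existence fails exactly in dimensions three and above, where the particle approximation converges to the prior.

## 1 Introduction

Predictively oriented (PrO) posteriors choose a distribution over parameters by scoring the predictive that it induces (McLatchie et al., 2025). To compute them, McLatchie et al. (2026) sample an explicit Gibbs measure on $m$ particles, whose marginal approaches the PrO posterior as $m$ grows. For the logarithmic score they propose a blocked Gibbs sampler built on replicated data, which Lau et al. (2026) have since used for Gaussian processes.

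Adding particles is only useful if the sampler continues to mix. McLatchie et al. (2026) remark that, in conjugate models, its mixing is decoupled from $m$. Exact conditional updates do not by themselves imply this, since both the dimension of the target and the power on its likelihood grow linearly in $m$. We therefore ask what becomes of the spectral gap as $m\to\infty$.

Our answer has two parts. If the likelihood is bounded, the gap converges to that of a chain with a single particle, which draws a Poisson number of copies of each observation and then performs a Bayes update. This needs no smoothness, no log-concavity and no bound on the learning rate. If instead the PrO posterior does not exist, the replicas condense on a vanishing fraction of the particles and the gap tends to zero. The second regime contains standard conjugate models, for which every particle target is proper and every update is available in closed form.

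Section 2 recalls the sampler, and Section 3 constructs the one-particle chain. Section 4 states the main results, which Section 5 applies to two Gaussian models. All proofs are in the Appendix.

## 2 The replica Gibbs sampler

Fix data $x_{1:n}$, a prior $\Pi$ on a standard Borel space $\Theta$, and a learning rate $\lambda=n\gamma$. Write $\ell_i(\theta)=p_\theta(x_i)$, which may also depend on covariates, and $\mu(\phi)=\int\phi\,d\mu$. The log-score PrO objective is
$$
\mathcal F(\mu)=\mathrm{KL}(\mu\|\Pi)-\gamma\sum_{i=1}^n\log\mu(\ell_i),
$$
defined for laws with $\mathrm{KL}(\mu\|\Pi)<\infty$. We say that the PrO posterior $Q_n$ *exists* if $\mathcal F$ attains a finite minimum. The particle target on $\boldsymbol\theta=\theta_{1:m}$ is
$$
Q_{n,m}(d\boldsymbol\theta)\propto\prod_{i=1}^n\Big\{\sum_{j=1}^m\ell_i(\theta_j)\Big\}^{\alpha}\,\Pi^{\otimes m}(d\boldsymbol\theta),\qquad\alpha=\gamma m,
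$$
and $\bar Q_{n,m}$ is its one-particle marginal. We take $\gamma>0$ rational and let $m\to\infty$ through values for which $\alpha$ is an integer. The following condition holds throughout and makes every $Q_{n,m}$ proper.

**Assumption 1.** Each $\ell_i$ is strictly positive and has finite moments of all orders under $\Pi$.

For $c\in\{0,1,\dots\}^n$ write $|c|=\sum_ic_i$, $c!=\prod_ic_i!$ and $\ell^c=\prod_i\ell_i^{c_i}$. The Bayes posterior given $c_i$ copies of each $x_i$ is
$$
B(c,d\theta)=\ell(\theta)^c\,\Pi(d\theta)/M(c),\qquad M(c)=\Pi(\ell^c).
$$
One sweep of the sampler has two steps.

1. Assign each of $\alpha$ replicas of each $x_i$ independently to a particle, choosing particle $j$ with probability proportional to $\ell_i(\theta_j)$. Let $c^{(j)}$ be the count vector of particle $j$, and put $\mathbf c=(c^{(1)},\dots,c^{(m)})$.
2. Draw $\theta_j'\sim B(c^{(j)},\cdot)$ independently over $j$.

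The resulting kernel $\mathsf R_m$ is self-adjoint, positive semi-definite and of finite rank on $L^2(Q_{n,m})$. Let $\mathbb P$ be the stationary law of $(\boldsymbol\theta,\mathbf c)$, with expectation $\mathbb E$. The spectral gap is
$$
\mathrm{gap}_m=\inf_\phi\frac{\mathbb E\,\mathrm{var}\{\phi(\boldsymbol\theta)\mid\mathbf c\}}{\mathrm{var}\{\phi(\boldsymbol\theta)\}}.
$$
Since one reports averages over particles in practice, we also study $\mathrm{gap}_m^{\rm sym}$, the same infimum over permutation-invariant $\phi$.

## 3 The one-particle chain

For $v\in(0,\infty)^n$ put $Z(v)=\Pi(e^{v\cdot\ell})$. When this is finite, put $Q^v=e^{v\cdot\ell}\,\Pi/Z(v)$. The exponential form below was derived through convex duality by Javeed et al. (2026).

**Lemma 1.** *The PrO posterior exists if and only if some $v^\star\in(0,\infty)^n$ satisfies $Z(v^\star)<\infty$ and $v_i^\star Q^{v^\star}(\ell_i)=\gamma$ for all $i$. It is then unique and equal to $Q^{v^\star}$.*

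Let $K_v(\theta,\cdot)$ be the law of independent Poisson counts with means $v_i\ell_i(\theta)$. Its normalising factor cancels the exponential in $Q^v$:
$$
J_v(d\theta,c):=Q^v(d\theta)K_v(\theta,c)=\nu_v(c)B(c,d\theta),\qquad\nu_v(c)=\frac{v^cM(c)}{Z(v)\,c!}.\tag{1}
$$
Thus $Q_n$ is a mixture of Bayes posteriors for resampled datasets. Moreover, independent Poisson variables are multinomial given their sum, so
$$
\mathbb P=J_v^{\otimes m}\Big(\,\cdot\;\Big|\;\sum_jc^{(j)}=\alpha\mathbf 1\Big).\tag{2}
$$

Dropping the constraint in (2) leaves independent copies of $J=J_{v^\star}$. We call the data augmentation kernel $\mathsf P=K_{v^\star}B$ of this law the *one-particle chain*. It is reversible for $Q_n$. For $(\theta,c)\sim J$, define $r$ and $s$ by
$$
1-r=\inf_\phi\frac{E_J\,\mathrm{var}\{\phi(\theta)\mid c\}}{\mathrm{var}_J\{\phi(\theta)\}},\qquad
1-s=\inf_\phi\frac{E_J\,\mathrm{var}\{\phi(\theta)\mid c\}}{\min_{\beta_0,\beta}E_J\{\phi(\theta)-\beta_0-\beta\cdot c\}^2},\tag{3}
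$$
where $\phi$ ranges over non-constant functions in $L^2(Q_n)$. Here $1-r$ is the spectral gap of $\mathsf P$, and $r$ is the squared maximal correlation of $\theta$ and $c$ (Liu et al., 1994). The second quotient compares the best predictor of $\phi(\theta)$ from the counts with the best linear predictor.

**Assumption 2.** Each $\ell_i$ is bounded, and at least one is not $\Pi$-almost surely constant.

Boundedness is automatic for discrete data. It also holds for Gaussian regression with fixed noise variance, including under Gaussian process priors. Write $f_i=\ell_i/Q_n(\ell_i)$ and $F=\max_i\sup f_i$.

**Lemma 2.** *Under Assumption 2, $Q_n$ exists, $0<s\le r<1$, and $1-s\le(1+\lambda F)(1-r)$. Moreover, $s<r$ unless some eigenfunction of $\mathsf P$ with eigenvalue $r$ is uncorrelated with every $\ell_i$ under $Q_n$.*

## 4 Theoretical guarantees

### 4.1 The limiting spectral gap

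The constraint in (2) is not negligible, since it changes the fluctuations of particle averages at leading order. Our first result shows that, in the limit, it never slows the sampler, and gives the exact amount by which it accelerates symmetric summaries.

**Theorem 1.** *Under Assumption 2, as $m\to\infty$,*
$$
\mathrm{gap}_m\to1-r,\qquad\mathrm{gap}_m^{\rm sym}\to1-s.
$$

In particular, the integrated autocorrelation time of every square-integrable summary is bounded uniformly in $m$. The constant $s$ also governs burn-in.

**Corollary 1.** *Under Assumption 2, let $\hat\mu_t$ be the empirical measure of the particles after $t$ sweeps from any initial state. There is a constant $C$, independent of that state and of $m$ and $t$, such that*
$$
E\{\hat\mu_t(\phi)-Q_n(\phi)\}^2\le C(s^{2t}+m^{-1})\qquad\text{whenever }|\phi|\le1.
$$

The closest result is that of Delgadino et al. (2026), who identify the limits of the labelled and symmetric log-Sobolev constants of diffusions on the torus with semiconvex pair interactions. Earlier, Wang (2024) obtained bounds uniform in $m$ for Langevin dynamics with smooth, linearly convex energies. Neither covers the replica sampler, which is non-local, updates all particles at once under a conservation law, and needs no geometry on $\Theta$. Like Delgadino et al., we first prove a sharp inequality with an additive defect and then remove the defect by compactness. For the first step we use the martingale method of Lu and Yau (1993).

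Analyses of samplers for Bayesian mixtures, such as that of Ascolani et al. (2025), keep the number of components fixed. One special case with growing $m$ is classical. If $n=1$ and $\ell_1$ has a gamma law with shape $a$, the count chain is the Dirichlet–multinomial sampler diagonalised by Khare and Zhou (2009). This likelihood is unbounded, but their eigenvalues agree with Theorem 1, with $r=\gamma/(a+\gamma)$ and $s=r^2$.

### 4.2 Dependence on the learning rate

A positive limit can still be small. For $\Theta=\mathbb R^d$, let $C_{\rm P}$ be the least constant such that $\mathrm{var}_{Q_n}(\phi)\le C_{\rm P}\,Q_n(|\nabla\phi|^2)$.

**Proposition 1.** *Suppose that Assumption 2 holds, $\Pi=\mathcal N(0,\tau^2I_d)$, each $\ell_i$ is log-concave and continuously differentiable, and $\mathcal I=\sup_\theta n^{-1}\sum_i|\nabla f_i|^2/f_i<\infty$. Then*
$$
C_{\rm P}/\tau^2\le(1-r)^{-1}\le1+\lambda\,\mathcal I\,C_{\rm P}.
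$$

By Lemma 2, both limiting relaxation times are therefore subject to the same energy barriers as a Langevin diffusion targeting $Q_n$.

### 4.3 Condensation

We now drop Assumption 2. McLatchie et al. (2026) give an example in which every $Q_{n,m}$ exists but $Q_n$ does not, and their approximation bounds do not apply there. Call observation $i$ *light* if $\Pi(e^{t\ell_i})<\infty$ for some $t>0$, and *heavy* otherwise.

**Theorem 2.**

1. *Suppose that all observations are light. Then $\log Z(v)-\gamma\sum_i\log v_i$ has a unique minimiser $v^\star$, and the law of $(\theta_1,c^{(1)})$ under $\mathbb P$ converges to $J_{v^\star}$ in total variation. The numbers $\gamma_i=v_i^\star Q^{v^\star}(\ell_i)$ are at most $\gamma$, and the limit $Q^{v^\star}$ of $\bar Q_{n,m}$ minimises*
$$
\mathrm{KL}(\mu\|\Pi)-\sum_i\gamma_i\log\mu(\ell_i).
$$
*The PrO posterior exists if and only if $\gamma_i=\gamma$ for all $i$.*
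2. *If observation $i$ is heavy, then $Q_n$ does not exist and $\mathbb P(c_i^{(1)}=0)\to1$. If all observations are heavy, then $\bar Q_{n,m}\to\Pi$ in total variation.*
3. *Whenever $Q_n$ does not exist, $\mathrm{gap}_m\to0$.*

For every $m$, a particle receives $\gamma$ replicas of $x_i$ on average. When the limiting law has a smaller mean, the missing replicas sit on a vanishing fraction of the particles. The remaining particles then learn from $x_i$ at a reduced rate, or not at all.

For example, take $n=1$, $\ell_1(\theta)=\theta$, and prior density proportional to $e^{-\theta}(1+\theta)^{-3}$ on $(0,\infty)$. Then $Z(v)<\infty$ only for $v\le1$, and $Q^1(\ell_1)=1$. Every $\gamma>1$ therefore gives the same limit as $\gamma=1$. In the example of McLatchie et al. (2026), $\ell_1$ is log-normal under the prior, so the limit is the prior itself.

This mechanism is known as condensation in random allocations and zero-range processes. Janson (2012) treats one species with arbitrary weights, which covers the limiting count law when $n=1$. Grosskinsky (2008) treats two species under regularity conditions on the weights. The mixed Poisson form of (1) lets us handle any $n$ without such conditions.

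## 5 Applications

### 5.1 Gaussian location model

We first consider an idealised version of the two-cluster example of McLatchie et al. (2026).

**Corollary 2.** *Let $P_\theta=\mathcal N(\theta,\sigma^2)$ and $\Pi=\mathcal N(0,\tau^2)$, with half of the observations at each of $\pm a$, where $a>\sigma$. Put $\bar\ell=n^{-1}\sum_i\ell_i$. Then*
$$
\lim_{\lambda\to\infty}\lim_{m\to\infty}\frac1\lambda\log\mathrm{gap}_m^{\rm sym}=-\Big\{1-\frac{\bar\ell(0)}{\max\bar\ell}\Big\},
$$
*and the same holds for $\mathrm{gap}_m$.*

For their values $a=1.5$ and $\sigma=0.2$, the term in braces exceeds $1-10^{-11}$. The relaxation time is bounded in $m$ but exponential in $\lambda$. Label switching is not the cause, since the result holds for symmetric summaries.

### 5.2 Gaussian model with unknown covariance

Let $P_\theta=\mathcal N_d(\xi,\Lambda^{-1})$ with $\theta=(\xi,\Lambda)$. We use the conjugate prior $\Lambda\sim\mathrm{Wishart}_d(\nu_0,\Psi^{-1})$ and $\xi\mid\Lambda\sim\mathcal N_d\{\xi_0,(\kappa\Lambda)^{-1}\}$, where $\nu_0>d-1$.

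**Corollary 3.** *For any distinct observations, hyper-parameters and learning rate, every $Q_{n,m}$ is proper, and $Q_n$ exists if and only if $d\le2$. If $d\le2$, then $\bar Q_{n,m}\to Q_n$ in total variation. If $d\ge3$, then $\bar Q_{n,m}\to\Pi$ in total variation and $\mathrm{gap}_m\to0$.*

From dimension three onwards, adding particles at a fixed learning rate eventually removes all influence of the data on the marginal. This does not contradict the tempered guarantees of McLatchie et al. (2026), which keep $\alpha<1$.

## 6 Discussion

For bounded likelihoods, mixing of the replica sampler does decouple from the number of particles, and (3) gives the exact limits. Conjugacy alone is not sufficient.

Several questions remain open. We give no rate of convergence in Theorem 1, and our constants depend on $n$ and $\lambda$. We do not determine the gap when the likelihood is unbounded but $Q_n$ exists, nor the symmetric gap under condensation. Nor do we identify the limiting marginal when light and heavy observations occur together.

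## Appendix A: Proofs of main results

We write $Q=Q_n$, $\nu=\nu_{v^\star}$ and $\omega(t)=t-1-\log t$. The empirical measure of $\boldsymbol\theta$ is $\hat\mu$. Constants $C$ may depend on the model, the data and $\gamma$, but not on $m$, which we take sufficiently large.

### A.1 Proof of Lemma 1

Suppose that $v^\star$ is as stated. The Donsker–Varadhan inequality shows that $\mu(\ell_i)<\infty$ whenever $\mathrm{KL}(\mu\|\Pi)<\infty$. Changing the reference measure then gives
$$
\mathcal F(\mu)-\mathcal F(Q^{v^\star})=\mathrm{KL}(\mu\|Q^{v^\star})+\gamma\sum_i\omega\{v_i^\star\mu(\ell_i)/\gamma\}.\tag{A.1}
$$
Hence $Q^{v^\star}$ is the unique minimiser.

Conversely, let $Q$ attain a finite minimum and put $v_i=\gamma/Q(\ell_i)$. Move from $Q$ towards any $\mu$ and use convexity of the divergence. This shows that $Q$ maximises $\mu(v\cdot\ell)-\mathrm{KL}(\mu\|\Pi)$. By the Gibbs variational principle, $Z(v)<\infty$ and $Q=Q^v$. ∎

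### A.2 Proof of Lemma 2

The function $\log Z(v)-\gamma\sum_i\log v_i$ is smooth, and by Jensen's inequality it is coercive on $(0,\infty)^n$. Its minimiser satisfies Lemma 1, and $v_i^\star\ell_i=\gamma f_i$.

We next record some bounds that are also needed later. For a law $\mu$ define
$$
u_i(\mu)=\mu(f_i),\qquad v_i(\mu)=\gamma/\mu(\ell_i)=v_i^\star/u_i(\mu),\qquad T\mu=\mu K_{v(\mu)}B.
$$
Then $TQ=Q$, and $\mu K_{v(\mu)}$ has mean $\gamma\mathbf 1$ for every $\mu$.

Choose $b>0$ so that $\Theta_0=\{\min_i\ell_i\ge b\}$ satisfies $B(c,\Theta_0)\ge0.9$ for the finitely many $c$ with $|c|\le10\lambda$. Markov's inequality gives $T\mu(\Theta_0)\ge0.81$ for every $\mu$. Put $\mathcal G=\{\mu:\mu(\Theta_0)\ge2/3\}$. For $\mu\in\mathcal G$, the vector $v(\mu)$ lies in a fixed compact box $W\subset(0,\infty)^n$.

The kernel $\mathsf P_v=K_vB$ has $Q$-density
$$
k_v(\theta,\theta')=\sum_cK_v(\theta,c)K_{v^\star}(\theta',c)/\nu(c).
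$$
Integrating over $\Theta_0$ gives $\nu(c)\ge C^{-1-|c|}/c!$. So for $v\in W$, each summand and its first two $v$-derivatives are at most $C^{1+|c|}/c!$ in absolute value. The summand at $c=0$ is bounded below. Hence there is $\varepsilon\in(0,1)$ such that, for $v\in W$,
$$
K_v(\theta,0)\ge\varepsilon,\qquad\varepsilon\le k_v\le1/\varepsilon,\qquad|\partial_vk_v|+|\partial_v^2k_v|\le C.\tag{A.2}
$$
In particular, $\mathsf P$ is compact and $r\le1-\varepsilon$.

For mean-zero $h\in L^2(Q)$, put
$$
\Gamma h=\gamma\sum_iQ(f_ih)(f_i-1),\qquad\tilde h=h(\theta)-\sum_iQ(f_ih)\{c_i-\gamma f_i(\theta)\}.
$$
Given $\theta$, the $c_i$ are independent with mean and variance $\gamma f_i$. Therefore
$$
E_J(\tilde h)=E_J(\tilde hc_i)=0,\qquad E_J(\tilde h\tilde g)=Q\{g\,(I+\Gamma)h\}=:\langle h,g\rangle_\star.
$$
So $\tilde h$ is the residual of $\phi=(I+\Gamma)h$ after linear regression on $c$, and the second denominator in (3) is $\|h\|_\star^2$. Since $0\preceq\Gamma\preceq\lambda FI$, we have $\|h\|_\star^2\le\mathrm{var}(\phi)\le(1+\lambda F)\|h\|_\star^2$. This proves both inequalities between $r$ and $s$.

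Define $Lh=E_J\{E_J(\tilde h\mid c)\mid\theta\}$. Because $E_J(\tilde h\mid c)$ is uncorrelated with $c$,
$$
\langle Lh,g\rangle_\star=E_J\{E_J(\tilde h\mid c)\,\tilde g\}=E_J\{E_J(\tilde h\mid c)\,E_J(\tilde g\mid c)\}.
$$
Thus $L$ is self-adjoint and positive semi-definite for $\langle\cdot,\cdot\rangle_\star$, and $\langle h-Lh,h\rangle_\star=E_J\mathrm{var}(\phi\mid c)$. It follows that
$$
\|L\|_\star=s.\tag{A.3}
$$

The difference $L-\mathsf P$ has finite rank, so $L$ is compact and the second infimum in (3) is attained. If $s=r$, its minimiser also attains the first infimum, and the two denominators agree. That minimiser is then an eigenfunction for $r$ which is uncorrelated with $c$, and hence with $\ell$.

Finally, suppose that $s=0$. Then $E_J(f_i\mid c)$ is affine in $c$. It is also bounded, and $\nu$ has full support, so it is constant. Hence $\gamma\,\mathrm{var}_Q(f_i)=\mathrm{cov}_J(f_i,c_i)=0$ for all $i$, contrary to Assumption 2. ∎

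### A.3 Proof of Theorem 1

By (2),
$$
\frac{dQ_{n,m}}{dQ^{\otimes m}}=\frac1{z_m}\exp\Big[-\alpha\sum_i\omega\{u_i(\hat\mu)\}\Big].\tag{A.4}
$$
Under $Q^{\otimes m}$, the vector $\sqrt m\{u(\hat\mu)-\mathbf 1\}$ converges in law to $Y\sim\mathcal N\{0,\mathrm{cov}_Q(f)\}$. So $z_m\to Ee^{-\gamma|Y|^2/2}>0$. The conditioning event in (2) has $J^{\otimes m}$-probability $z_m(e^{-\alpha}\alpha^\alpha/\alpha!)^n$. Consequently
$$
Q_{n,m}\le CQ^{\otimes m},\qquad\mathbb P\le Cm^{n/2}J^{\otimes m}.\tag{A.5}
$$

We need four lemmas. The first shows that $T$ is globally stable. It combines alternating minimisation (Csiszár and Tusnády, 1984) with comparison to a proximal Gibbs measure (Nitanda et al., 2022). Let $\mathcal M=\{\mu\in\mathcal G:\mu\le Q/\varepsilon\}$, which is convex and contains $T\mathcal G$. Write $\|\mu-\mu'\|$ for the $L^2(Q)$ distance between densities.

**Lemma A.1.** *For $\mu,\mu'\in\mathcal M$ and $t\ge0$, we have $\|T^t\mu-T^t\mu'\|\le Cs^t\|\mu-\mu'\|$.*

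*Proof.* Put $\mathcal E(\mu)=\mathcal F(\mu)-\mathcal F(Q)$. By (A.1) and the formula for the divergence between Poisson laws, $\mathcal E(\mu)=\mathrm{KL}(\mu\otimes K_{v(\mu)}\|J)$.

By (1), $\log(dJ_v/dJ)$ is affine in $c$. Hence every joint law $H$ under which $c$ has mean $\gamma\mathbf 1$ satisfies
$$
\mathrm{KL}(H\|J)=\mathrm{KL}(H\|J_v)-\mathrm{KL}(J\|J_v).
$$
Take $v=v(\mu)$. This gives $\mathcal E(\mu)=\mathrm{KL}(\mu\|Q^v)-\mathrm{KL}(J\|J_v)$. It also shows that $\mathcal E(\mu)\le\mathrm{KL}(H\|J)$ whenever such an $H$ has $\theta$-marginal $\mu$.

Apply the last fact to $T\mu$, with $H$ given by $c\sim\mu K_v$ and $\theta\sim B(c,\cdot)$, where still $v=v(\mu)$. Then
$$
\mathcal E(T\mu)\le\mathrm{KL}(\mu K_v\|Q^vK_v)-\mathrm{KL}(J\|J_v)\le(1-\varepsilon)\,\mathrm{KL}(\mu\|Q^v)-\mathrm{KL}(J\|J_v)\le(1-\varepsilon)\mathcal E(\mu).
$$
The middle step uses $K_v(\theta,0)\ge\varepsilon$, joint convexity and data processing. Both $\mathcal E$ and the densities are bounded on $\mathcal M$. Pinsker's inequality therefore gives $\sup_{\mu\in\mathcal M}\|T^t\mu-Q\|\le e_t$ for a geometrically decaying sequence $e_t$.

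For $\mu=(1+h)Q$, the $\nu$-density of $\mu K_{v(\mu)}$ is
$$
E_J\Big[(1+h)\prod_iu_i^{-c_i}e^{-\gamma(1/u_i-1)f_i}\;\Big|\;c\Big],\qquad u_i=1+Q(f_ih).
$$
Its derivative at $h=0$ is $E_J(\tilde h\mid c)$, so the derivative of $T$ at $Q$ is $L$. By (A.2), the derivative of $T$ is Lipschitz on $\mathcal M$. Using (A.3),
$$
\|T^{t+1}\mu-T^{t+1}\mu'\|_\star\le(s+Ce_t)\,\|T^t\mu-T^t\mu'\|_\star.
$$
The product $\prod_t(1+Ce_t/s)$ is finite, and the two norms are equivalent. ∎

The second lemma compares one sweep with independent updates. Let $G=\{\boldsymbol\theta:\hat\mu\in\mathcal G\}$, and use primes for the state after one sweep.

**Lemma A.2.** *For every $\boldsymbol\theta$, $\mathsf R_m(\boldsymbol\theta,G^c)\le e^{-m/25}$. For $\boldsymbol\theta,\boldsymbol\theta'\in G$ and $v\in W$,*
$$
\frac{d\mathsf R_m(\boldsymbol\theta,\cdot)}{d\mathsf P_v^{\otimes m}(\boldsymbol\theta,\cdot)}(\boldsymbol\theta')\le C\exp\Big[\alpha\sum_i\omega\{v_i/v_i(\hat\mu)\}\Big].\tag{A.6}
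$$
*For $\boldsymbol\theta\in G$ and $|\phi|\le1$,*
$$
E\Big[\big\{|\hat\mu'(\phi)-T\hat\mu(\phi)|^2+\|T\hat\mu'-T^2\hat\mu\|^2\big\}1_G(\boldsymbol\theta')\Big]\le C/m.\tag{A.7}
$$

*Proof.* Since $\sum_j|c^{(j)}|=\lambda m$, at least $0.9m$ particles have $|c^{(j)}|\le10\lambda$. The first claim follows from Hoeffding's inequality conditional on $\mathbf c$.

Now draw $c^{(j)}\sim K_v(\theta_j,\cdot)$ and $\theta_j'\sim B(c^{(j)},\cdot)$ independently over $j$, and put $\Sigma=\sum_jc^{(j)}$. Conditioning on $\Sigma=\alpha\mathbf 1$ produces a sweep. So the density in (A.6) equals
$$
\Pr(\Sigma=\alpha\mathbf 1\mid\boldsymbol\theta,\boldsymbol\theta')\big/\Pr(\Sigma=\alpha\mathbf 1\mid\boldsymbol\theta).
$$
By Stirling's formula, the denominator is at least $C^{-1}m^{-n/2}\exp[-\alpha\sum_i\omega\{v_i/v_i(\hat\mu)\}]$.

For the numerator, at least $m/3$ indices have both $\theta_j$ and $\theta_j'$ in $\Theta_0$. For these, the conditional law of $c^{(j)}$ is $K_v(\theta_j,c)K_{v^\star}(\theta_j',c)/\{\nu(c)k_v(\theta_j,\theta_j')\}$. It is a mixture that gives a fixed positive weight to the uniform law on $\{0,1\}^n$. Outside an exponentially small event, $N\ge m/C$ indices use this component. Their sum has independent $\mathrm{Bin}(N,1/2)$ coordinates, so the numerator is at most $Cm^{-n/2}$. This proves (A.6).

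Take $v=v(\hat\mu)$, for which the bound in (A.6) is $C$. Under $\mathsf P_v^{\otimes m}(\boldsymbol\theta,\cdot)$ the particles are independent and $\hat\mu'$ has mean $T\hat\mu$. This bounds the first term in (A.7). By (A.2), the density of $T\hat\mu'-T^2\hat\mu$ at $x$ is
$$
(\hat\mu'-T\hat\mu)\{k_{v(T\hat\mu)}(\cdot,x)\}+O\{|u(\hat\mu')-u(T\hat\mu)|\}.
$$
Apply the first bound to both terms and integrate over $x$. ∎

The third lemma reduces the problem to bounded functions.

**Lemma A.3.** *For every $\delta>0$ there is $A<\infty$ such that, for all large $m$ and all $\chi$ in the unit ball of $L^2(Q_{n,m})$, the function $\mathsf R_m\chi$ is within $\delta$ in $L^2(Q_{n,m})$ of its truncation to $[-A,A]$.*

*Proof.* Set $V=\infty$ off $G$. On $G$, set
$$
V(\boldsymbol\theta)=\sqrt m\,\Big\{\sum_{t\ge1}\|T^t\hat\mu-Q\|+\kappa_0|u(\hat\mu)-\mathbf 1|\Big\},
$$
where $\kappa_0>0$ is such that $\kappa_0|u(\mu)-\mathbf 1|\le\|\mu-Q\|/2$ on $\mathcal M$. By Lemma A.1, the series is at most $C\|T\hat\mu-Q\|$. Replacing $\hat\mu$ by $T\hat\mu$ removes the first term of the series, and the new final term is at most half of the term removed. Lemma A.1 and (A.7) therefore give, for $\boldsymbol\theta,\boldsymbol\theta'\in G$,
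$$
V(\boldsymbol\theta')\le(1-1/C)V(\boldsymbol\theta)+X,\qquad E\{X^21_G(\boldsymbol\theta')\}\le C.
$$
Let $D=\{V\le R\}$. From any state outside $D$, the probability that $V(\boldsymbol\theta')\ge V(\boldsymbol\theta)$ is thus at most $p=C/R^2+e^{-m/25}$.

Suppose that $g$ vanishes on $D$. Using $\mathsf R_m^2\preceq\mathsf R_m$, reversibility and the Cauchy–Schwarz inequality,
$$
\|\mathsf R_mg\|_2^2\le E\{g(\boldsymbol\theta)g(\boldsymbol\theta')\}\le2E\big[|g(\boldsymbol\theta)g(\boldsymbol\theta')|\,1\{V(\boldsymbol\theta')\ge V(\boldsymbol\theta)\}\big]\le2\sqrt p\,\|g\|_2^2.
$$
We may therefore fix $R$ so that $\|\mathsf R_m-1_D\mathsf R_m1_D\|\le\delta/2$ for large $m$.

Next, $\mathsf P$ is a contraction from $L^2(Q)$ to $L^q(Q)$ for some $q>2$. Indeed, if $h\ge0$ and $Q(h)=1$, then $0\le\mathsf Ph\le1/\varepsilon$. For $q$ close to $2$, Taylor's theorem gives
$$
\|\mathsf Ph\|_q^2\le1+(q-1)\varepsilon^{2-q}r^2\|h-1\|_2^2\le\|h\|_2^2.
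$$
By Minkowski's inequality, this property passes to $\mathsf P^{\otimes m}$.

On $D$, the density (A.4) is bounded above and below, and the right side of (A.6) at $v=v^\star$ is bounded. Hence $1_D\mathsf R_m1_D$ maps $L^2(Q_{n,m})$ to $L^q(Q_{n,m})$ with norm bounded in $m$. So $1_D\mathsf R_m1_D\chi$ is within $\delta/2$ of a function bounded by a fixed $A$. The claim follows because truncation is the best approximation by such functions. ∎

The fourth lemma supplies the sharp constants.

**Lemma A.4.** *Uniformly over $\phi=\mathsf R_m\chi$ with $|\chi|\le1$,*
$$
\mathbb E\,\mathrm{var}(\phi\mid\mathbf c)\ge(1-r)\,\mathrm{var}(\phi)-o(1).
$$
*If $\chi$ is permutation-invariant, then $r$ may be replaced by $s$.*

*Proof. Step 1: the total influence is bounded.* Write $\phi=\mathbb E\{g(\mathbf c)\mid\boldsymbol\theta\}$ with $|g|\le1$. Put $I_j=1\{c^{(j)}=0\}$ and $\phi_{-j}=\mathbb E(g\mid\boldsymbol\theta,I_j=1)$. The function $\phi_{-j}$ does not depend on $\theta_j$, and
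$$
\phi_{-j}-\phi=\mathrm{cov}(g,I_j\mid\boldsymbol\theta)/\mathbb E(I_j\mid\boldsymbol\theta).
$$
On $G$, the allocation probabilities $\rho_{ij}$ are at most $C/m$. Hence $\mathbb E(I_j\mid\boldsymbol\theta)=\prod_i(1-\rho_{ij})^\alpha\ge1/C$. Also, $|\mathrm{cov}(I_j,I_k\mid\boldsymbol\theta)|\le\alpha\sum_i\rho_{ij}\rho_{ik}\le C/m$ for $j\ne k$. The conditional covariance matrix of the $I_j$ thus has bounded norm, and so $\sum_j(\phi-\phi_{-j})^2\le C$ on $G$.

Let $\boldsymbol\theta^{j,x}$ denote $\boldsymbol\theta$ with $\theta_j$ replaced by $x$. Since $Q^{\otimes m}(G^c)\le e^{-m/25}$, we obtain
$$
\sum_j\iint\{\phi(\boldsymbol\theta^{j,x})-\phi(\boldsymbol\theta)\}^2\,Q(dx)\,Q^{\otimes m}(d\boldsymbol\theta)\le C.\tag{A.8}
$$

*Step 2: a martingale decomposition.* Fix $\delta\in(0,1)$. Reveal the pairs $(\theta_j,c^{(j)})$ in a uniformly random order until $\lceil\delta m\rceil$ remain. The expected remaining variance of $\phi$ is at most its mean squared distance from its $Q^{\otimes m}$-conditional mean given the revealed $\theta_j$. By (A.5), the Efron–Stein inequality and (A.8), this is at most $C\delta$. From here on, constants may depend on $\delta$.

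At a given stage, let $U$ be the unrevealed set. A subscript $U$ denotes conditioning on the revealed pairs, and $\mathrm{av}$ denotes the average over $j\in U$. Put
$$
\psi_j(\theta_j,c^{(j)})=\mathbb E_U(\phi\mid\theta_j,c^{(j)})-\mathbb E_U(\phi).
$$
This stage contributes $\mathbb E\,\mathrm{av}\,\mathrm{var}_U(\psi_j)$ to the variance of $\phi$.

Now decompose $\phi-\mathbb E(\phi\mid\mathbf c)$, whose variance is $\mathbb E\,\mathrm{var}(\phi\mid\mathbf c)$, in the same way. Given $c^{(j)}$, the particle $\theta_j$ is independent of all other pairs. The new martingale increment therefore differs from $\psi_j$ by a function of $c^{(j)}$, and its variance is at least $\mathbb E_U\mathrm{var}(\psi_j\mid c^{(j)})$.

Put $\eta=m^{-2/5}$, so that $m\eta^3\to0$. Since $\delta$ is arbitrary, it suffices to prove that, uniformly over $|U|\ge\delta m$,
$$
\mathbb E\,\mathrm{av}\,\mathbb E_U\mathrm{var}(\psi_j\mid c^{(j)})\ge(1-r)\,\mathbb E\,\mathrm{av}\,\mathrm{var}_U(\psi_j)-C\eta^3,\tag{A.9}
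$$
with $s$ in place of $r$ in the symmetric case.

*Step 3: the increments are nearly linear in the counts.* Put $a=\sum_{j\in U}c^{(j)}$, which is determined by the revealed pairs, and $S=\sum_{j\in U}f(\theta_j)$. Condition on the revealed pairs and on all particles other than $\theta_j$. Summing out the other unrevealed counts shows that $(\theta_j,c^{(j)})$ has $J$-density
$$
p_j(c)\propto\prod_i\frac{a_i(a_i-1)\cdots(a_i-c_i+1)}{[\gamma\{S_i-f_i(\theta_j)\}]^{c_i}}.
$$

Let $\mathcal A$ be the event that all of $a_i/(\gamma|U|)$ and $S_i/|U|$ are within $m^{-0.45}$ of one. Bernstein's inequality and (A.5) give $\mathbb P(\mathcal A^c)\le e^{-m^{0.1}/C}$. After discarding revealed values of probability at most $e^{-m^{0.05}}$, we may assume that $\mathbb P_U(\mathcal A^c)\le e^{-m^{0.05}}$.

Put $\zeta_i=\{a_i/(\gamma S_i)-1\}1_{\mathcal A}$. On $\mathcal A$, the product above is at most $2^{|c|}$ for all $c$, and equals $1+\zeta\cdot c+O(\eta^2)$ for $|c|\le\log m$. The law $\nu$ has Poisson tails, so normalising gives
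$$
p_j(c)=1+\zeta\cdot(c-\gamma\mathbf 1)+O(\eta^2)\qquad\text{on }\mathcal A,\text{ for }|c|\le\log m.
$$
For such $c$ we always have $p_j(c)\le1/\nu(c)\le e^{C\log^2m}$, so $\mathcal A^c$ contributes $o(\eta^2)$ to the expectations below. In particular, the $\mathbb P_U$-law of $(\theta_j,c^{(j)})$ has $J$-density $\mathbb E_Up_j(c)=1+O(\eta)$ in this range.

Define
$$
b_j(x)=\mathbb E_U\{\phi(\boldsymbol\theta^{j,x})-\phi(\boldsymbol\theta)\},\qquad\Delta_j(x)=\mathbb E_U|\phi(\boldsymbol\theta^{j,x})-\phi(\boldsymbol\theta)|,\qquad\beta=\mathrm{cov}_U(\phi,\zeta),
$$
and $\bar\psi_j(x,c)=b_j(x)+\beta\cdot(c-\gamma\mathbf 1)$. Note that $\beta$ does not depend on $j$ and that $|\beta|\le Cm^{-0.45}$. Bayes' rule gives, for $|c|\le\log m$,
$$
\psi_j(x,c)=\frac{\mathbb E_U[\{\phi(\boldsymbol\theta^{j,x})-\mathbb E_U\phi\}\,p_j(c)]}{\mathbb E_Up_j(c)}=\bar\psi_j(x,c)+O\{\eta^2+\eta\Delta_j(x)\}.
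$$
In the same range, $|\bar\psi_j|\le\Delta_j+C\eta$.

Put $\sigma^2=\eta^2+\mathrm{av}\,Q(\Delta_j^2)$. By (A.5) and (A.8), $\mathbb E\sigma^2\le C\eta^2$. Counts with $|c|>\log m$ contribute less than any power of $m$ in expectation, under both $\mathbb P$ and $J$. Up to these contributions, we obtain
$$
\begin{aligned}
\mathrm{av}\,\mathrm{var}_U(\psi_j)&=\mathrm{av}\,\mathrm{var}_J(\bar\psi_j)+O(\eta\sigma^2),\\
\mathrm{av}\,\mathbb E_U\mathrm{var}(\psi_j\mid c^{(j)})&=\mathrm{av}\,E_J\mathrm{var}(b_j\mid c)+O(\eta\sigma^2),\\
\mathrm{av}\,\mathrm{cov}_U(\psi_j,c^{(j)})&=\mathrm{av}\,\mathrm{cov}_J(\bar\psi_j,c)+O(\eta\sigma).
\end{aligned}\tag{A.10}
$$

*Step 4: the conservation law.* Since $\sum_{j\in U}c^{(j)}=a$ is constant under $\mathbb P_U$, we have $\sum_{j\in U}\mathrm{cov}_U(\psi_j,c^{(j)})=\mathrm{cov}_U(\phi,a)=0$. By (A.10), $\mathrm{av}\,\mathrm{cov}_J(\bar\psi_j,c)=O(\eta\sigma)$. Hence
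$$
\mathrm{av}\,\mathrm{var}_J(b_j)=\mathrm{av}\,\mathrm{var}_J(\bar\psi_j)-2\beta\cdot\mathrm{av}\,\mathrm{cov}_J(\bar\psi_j,c)+\mathrm{var}_J(\beta\cdot c)\ge\mathrm{av}\,\mathrm{var}_J(\bar\psi_j)-C\eta\sigma^2.
$$
Applying the definition of $r$ to each $b_j$ and using (A.10) proves (A.9).

If $\phi$ is symmetric, then $b_j$ does not depend on $j$, so $\mathrm{cov}_J(\bar\psi_j,c)=O(\eta\sigma)$ for each $j$. The functions $b_j$ and $\bar\psi_j$ have the same residual after linear regression on $c$. Since $\mathrm{cov}_J(c)\succeq\gamma I$, this residual has variance $\mathrm{var}_J(\bar\psi_j)-O(\eta^2\sigma^2)$. The definition of $s$ now gives (A.9) with $s$ in place of $r$. ∎

*Proof of Theorem 1.* We begin with the lower bounds. Let $\chi$ be a normalised mean-zero eigenfunction with eigenvalue $r_m=1-\mathrm{gap}_m$. We may assume that $r_m\ge r$. By Lemma A.3, $\chi=\mathsf R_m\chi/r_m$ is within $\delta/r$ of a truncation $\chi'$ that is bounded uniformly in $m$. Then $\phi=\mathsf R_m\chi'/r_m$ is within $\delta/r^2$ of $\chi$, and Lemma A.4 applies to a fixed multiple of $\phi$. Therefore
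$$
1-r_m=\mathbb E\,\mathrm{var}(\chi\mid\mathbf c)\ge1-r-C\delta-o(1).
$$
Letting $\delta\to0$ gives $\liminf\mathrm{gap}_m\ge1-r$. Truncation preserves symmetry and $s>0$, so the same argument gives $\liminf\mathrm{gap}_m^{\rm sym}\ge1-s$.

For the upper bounds, take a bounded non-constant $\phi$ with $Q(\phi)=0$. By Theorem 2(1), proved independently below, the law of $(\theta_1,c^{(1)})$ tends to $J$. The test function $\phi(\theta_1)$ therefore gives $\limsup\mathrm{gap}_m\le1-r$.

For the symmetric gap, take $\Phi=m^{-1/2}\sum_j\phi(\theta_j)$. Conditional independence gives $\mathbb E\,\mathrm{var}(\Phi\mid\mathbf c)\to E_J\mathrm{var}(\phi\mid c)$. By (A.4) and the central limit theorem, $\Phi$ converges in law under $Q_{n,m}$ to a Gaussian with variance
$$
\mathrm{var}_Q(\phi)-\gamma\,\mathrm{cov}_Q(\phi,f)\{I+\gamma\,\mathrm{cov}_Q(f)\}^{-1}\mathrm{cov}_Q(f,\phi).
$$
This is the second denominator in (3), because $\mathrm{cov}_J(c)=\gamma I+\gamma^2\mathrm{cov}_Q(f)$ and $\mathrm{cov}_J(c,\phi)=\gamma\,\mathrm{cov}_Q(f,\phi)$. Variance is lower semicontinuous under weak convergence, and bounded functions are dense in $L^2(Q)$. Hence $\limsup\mathrm{gap}_m^{\rm sym}\le1-s$. ∎

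### A.4 Proof of Corollary 1

By the Markov property, and after enlarging $C$, we may assume that $2\le t\le m$. Outside an event of probability $me^{-m/25}$, the chain lies in $G$ at times $1,\dots,t$. We then write
$$
\hat\mu_t-Q=(\hat\mu_t-T\hat\mu_{t-1})+\sum_{k=2}^{t-1}\big(T^{t-k}\hat\mu_k-T^{t-k+1}\hat\mu_{k-1}\big)+(T^{t-1}\hat\mu_1-Q).
$$
Integrate against $\phi$. By (A.7) and Lemma A.1, the three parts have root mean squares at most $Cm^{-1/2}$, $Cm^{-1/2}\sum_ks^{t-k}$ and $Cs^t$. ∎

### A.5 Proof of Proposition 1

The argument parallels the analysis of proximal samplers by Chen et al. (2022). Each $B(c,\cdot)$ is $\tau^{-2}$-strongly log-concave, so its Poincaré constant is at most $\tau^2$ (Bakry et al., 2014). Averaging over $c$ gives $E_J\mathrm{var}(\phi\mid c)\le\tau^2Q(|\nabla\phi|^2)$, which proves the first inequality.

For the second, let $\chi$ be a normalised eigenfunction of $\mathsf P$ for $r$, which is bounded by (A.2). Put $g=E_J(\chi\mid c)$ and $\phi=E_J(g\mid\theta)=r\chi$. Then $E_J\mathrm{var}(g\mid\theta)=r-r^2$. The Fisher information of $K_{v^\star}(\theta,\cdot)$ is $\gamma\sum_i\nabla f_i\nabla f_i^\top/f_i$, which has norm at most $\lambda\mathcal I$. The Cauchy–Schwarz inequality gives $|\nabla\phi|^2\le\lambda\mathcal I\,\mathrm{var}(g\mid\theta)$. Hence $r^2\le C_{\rm P}\lambda\mathcal I(r-r^2)$, as required. ∎

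### A.6 Proof of Theorem 2

Put $S_i=\sum_j\ell_i(\theta_j)$ and $S_i^-=S_i-\ell_i(\theta_1)$. By exchangeability, $\mathbb Ec_i^{(1)}=\gamma$, so $c^{(1)}$ is tight. Also $\mathbb E\{\ell_i(\theta_1)/S_i\}=1/m$, so $S_i^-/S_i\to1$ in probability. Summing out the other counts gives
$$
\mathbb P(c^{(1)}=c\mid\theta_{2:m})\propto M(c)\prod_i\binom\alpha{c_i}(S_i^-)^{-c_i}.\tag{A.11}
$$

We use the lower bound in Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3 and Corollary 6.1.6). It states that the mean of $m$ independent and identically distributed vectors lies in an open set $O$ with probability at least $\exp\{-m\inf_OI-o(m)\}$. Here $I$ is the convex conjugate of the cumulant generating function, and no exponential moments are required.

*Part 1.* The function $\log Z$ is convex, lower semicontinuous and finite near the origin, so its conjugate $I$ grows at least linearly. Hence $\gamma\sum_i\log y_i-I(y)$ has a unique maximiser $y^\star$, with value $\Omega$, say. Put $v_i^\star=\gamma/y_i^\star$. Optimality gives $v^\star\in\partial I(y^\star)$, and so
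$$
y^\star\in\partial\log Z(v^\star),\qquad\log Z(v^\star)+I(y^\star)=\lambda.
$$
The first relation says that $v^\star$ minimises the strictly convex function in the statement.

Put $y=S/m$. The second relation yields the identity
$$
\prod_iy_i^\alpha\;\Pi^{\otimes m}(d\boldsymbol\theta)=\exp\Big\{m\Omega-\alpha\sum_i\omega(y_i/y_i^\star)\Big\}\,(Q^{v^\star})^{\otimes m}(d\boldsymbol\theta).
$$
By Cramér's lower bound, the total mass is at least $e^{m\Omega-o(m)}$. The mass outside any neighbourhood of $y^\star$ is exponentially smaller. Therefore $\alpha/S_i^-\to v_i^\star$ in probability, and (A.11) gives
$$
\mathbb P(c^{(1)}=c)-\mathbb P(c^{(1)}=0)\,M(c)(v^\star)^c/c!\to0\qquad\text{for every }c.
$$
By tightness, the law of $c^{(1)}$ converges to $\nu_{v^\star}$ in total variation. Applying $B$ gives the joint convergence.

The $i$th mean of $\nu_{v^\star}$ is $\gamma_i$, so Fatou's lemma gives $\gamma_i\le\gamma$. The variational characterisation follows from (A.1) with weights $\gamma_i$. If all $\gamma_i=\gamma$, then $Q_n$ exists by Lemma 1. Conversely, suppose that $v$ solves the equations of Lemma 1. Jensen's inequality gives $Q^v(\ell)\in\partial\log Z(v)$. So $v$ is the minimiser $v^\star$, and $\gamma_i=\gamma$ for all $i$.

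*Part 2.* If $i$ is heavy, then $Z(v)=\infty$ for all positive $v$, so $Q_n$ does not exist. We claim that $S_i/m\to\infty$ in probability.

Fix $R>0$, and split the particles into $2n$ blocks of nearly equal size. In every configuration, the shares of the blocks in $S_1,\dots,S_n$ sum to $n$. So some block contributes at most half of every $S_k$. For a fixed block, let $S_k'$ be the sums over the particles outside it, and put
$$
A=\int\prod_k(S_k')^\alpha\,1\{S_i'\le Rm\}\,d\Pi^{\otimes m}.
$$
Configurations with $S_i\le Rm$ in which this block contributes at most half of every sum have unnormalised mass at most $2^{n\alpha}A$.

The total mass is at least $2^{(n+1)\alpha}A\,p_m$, where $p_m$ is the prior probability that the sum of $\ell_i$ over the block exceeds $2^{n+1}Rm$. Since $i$ is heavy, its rate function vanishes above the mean, and so $p_m=e^{-o(m)}$. Summing over blocks gives $\mathbb P(S_i\le Rm)\le2^{-\alpha}e^{o(m)}$, which proves the claim.

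For $c$ with $c_i\ge1$, compare (A.11) at $c$ with its value after setting $c_i$ to zero. The ratio tends to zero in probability, so $\mathbb P(c^{(1)}=c)\to0$. Tightness gives $\mathbb P(c_i^{(1)}=0)\to1$. If all observations are heavy, the conclusion follows from $B(0,\cdot)=\Pi$.

*Part 3.* The count chain has the same non-zero spectrum as $\mathsf R_m$. Given $\boldsymbol\theta$, the count $c_i^{(1)}$ is binomial, so its conditional variance is at most its conditional mean. Hence
$$
\mathrm{gap}_m\le\frac{\mathbb E\,\mathrm{var}(c_i^{(1)}\mid\boldsymbol\theta)}{\mathrm{var}(c_i^{(1)})}\le\frac\gamma{\mathrm{var}(c_i^{(1)})}.
$$
If $Q_n$ does not exist, Parts 1 and 2 provide an $i$ for which $c_i^{(1)}$ converges in law to a variable with mean below $\gamma$. Its own mean is always $\gamma$, so no subsequence is uniformly integrable. Therefore $\mathrm{var}(c_i^{(1)})\to\infty$. ∎

### A.7 Proof of Corollary 2

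By uniqueness, $Q_n$ is symmetric, so its density is $q\propto e^{t\bar\ell}\pi$, where $\pi$ is the prior density and $t=\lambda/Q_n(\bar\ell)$. As $\lambda\to\infty$, we have $t\to\infty$ and hence $Q_n(\bar\ell)\to\max\bar\ell$. In particular, $F$ and $\mathcal I$ stay bounded.

Muckenhoupt's criterion (Bakry et al., 2014, Theorem 4.5.1) states that, for an even density, $C_{\rm P}$ is within universal factors of
$$
\sup_{x>0}\int_x^\infty q(z)\,dz\int_0^x\frac{dy}{q(y)}.
$$
On $[0,\infty)$, the function $\bar\ell$ first increases and then decreases. Thus $\bar\ell(z)-\bar\ell(y)\le\max\bar\ell-\bar\ell(0)$ for $0\le y\le z$. The supremum is therefore at most $e^{t\{\max\bar\ell-\bar\ell(0)\}}$ times its finite value for $\pi$. Taking $x$ between zero and the mode gives a lower bound of the same exponential order. Theorem 1, Lemma 2 and Proposition 1 complete the proof. ∎

### A.8 Proof of Corollary 3

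The normal–Wishart marginal likelihood for $k$ copies of $x_i$ satisfies
$$
\Pi(\ell_i^k)\asymp\pi^{-kd/2}(\kappa+k)^{-d/2}\,|\Psi_k|^{-(\nu_0+k)/2}\prod_{a=0}^{d-1}\Gamma\Big(\frac{\nu_0+k-a}2\Big),
$$
where $\Psi_k=\Psi+\frac{\kappa k}{\kappa+k}(x_i-\xi_0)(x_i-\xi_0)^\top=\Psi_\infty+O(1/k)$. So Assumption 1 holds, and $\Pi(\ell_i^k)/k!=(k!)^{d/2-1}e^{O(k)}$.

If $d\ge3$, every observation is heavy, and Theorem 2 applies. If $d=1$, then $Z$ is finite everywhere. The gradient therefore vanishes at $v^\star$, and $Q_n$ exists.

If $d=2$, the duplication formula gives $\Pi(\ell_i^k)/k!\asymp\varrho_i^{-k}k^{\nu_0-3}$ for some $\varrho_i\in(0,\infty)$. Thus all observations are light and $v_i^\star\le\varrho_i$. Since $\nu_0>1$,
$$
\Pi(\ell_ie^{\varrho_i\ell_i})\asymp\sum_kk^{\nu_0-2}=\infty.
$$
So $v_i^\star=\varrho_i$ would force $\gamma_i=\infty$, and we conclude that $v_i^\star<\varrho_i$ for all $i$.

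It remains to show that $Z$ is finite on the open box $\prod_i(0,\varrho_i)$. For $i\ne i'$, let $e$ be the unit vector along $x_i-x_{i'}$, and put $t=e^\top\Lambda e$. Then $\det\Lambda\le t\,\mathrm{tr}\,\Lambda$. Moreover, one of the two points has squared Mahalanobis distance at least $t|x_i-x_{i'}|^2/4$ from $\xi$. Hence $\min(\ell_i,\ell_{i'})\le C(\mathrm{tr}\,\Lambda)^{1/2}$, and
$$
e^{v\cdot\ell}\le e^{C(\mathrm{tr}\,\Lambda)^{1/2}}\sum_ie^{v_i\ell_i}.
$$
The first factor has all moments under the prior, so Hölder's inequality gives $Z(v)<\infty$ on the box. The minimiser $v^\star$ is therefore interior, the gradient vanishes there, and $Q_n$ exists. For $d\le2$, Theorem 2(1) now gives $\bar Q_{n,m}\to Q_n$. ∎
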